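# When Can Lasso Learn Weak Signals?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shen and Xiu showed that, in high-dimensional regressions with sufficiently weak signals, Ridge improves on the zero predictor and Lasso does not. We locate the boundary of this phenomenon, including its constant. Below the boundary we find the exact limit of Lasso's relative prediction error, for which only bounds were available, and prove convergence uniformly over all penalties. Above it, Lasso's improvement on zero exceeds that of every Ridge estimator by a diverging factor, and this can happen while zero is still asymptotically Bayes optimal. For standardized Gaussian predictors with a well-conditioned covariance, the boundary depends on the tail of the nonzero coefficients but not on the correlations. With Gaussian spike-and-slab coefficients and i.i.d. observations, it is crossed when the number of nonzero coefficients falls below $nR^2$.

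**Keywords:** Weak Signals, Lasso, Ridge, Precise Error, Phase Transition

## 1 Introduction

A regression can have a small $R^2$ because very many predictors each contribute almost nothing, or because fewer predictors each contribute slightly more. In either case it may be impossible to tell which predictors matter, and the forecast that ignores all of them may be nearly optimal. The forecaster must still choose a regularization method, and the two cases need not call for the same one.

Shen and Xiu (2024) compare Ridge and Lasso with this zero forecast on a scale fine enough to separate them. Ridge gains a positive amount on that scale and Lasso gains nothing. Their Lasso theorem places the error between two bounds, for a deterministic penalty, under the condition $\mu^2(\log p)^4\to0$. Here $p$ is the number of predictors and $\mu$ is the typical size of a nonzero coefficient in standard errors. The revision, Shen and Xiu (2026), treats Ridge under weaker distributional assumptions and adds a comparison of expected errors under greater sparsity. Its main Lasso theorem retains the condition on $\mu$ and the two-sided bounds. Three questions remain. What is Lasso's exact error? How weak must the signals be for Lasso to fail? What happens beyond that point?

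We first replace the bounds by a limit. For uncorrelated predictors, Theorem 4 of Shen and Xiu (2024) puts the relative error between about $0.00005\,C_\lambda$ and $1.98\,C_\lambda$, where $C_\lambda$ measures the noise that survives the penalty. We show that the limit is $C_\lambda/4$, whatever the correlations among standardized predictors. The convergence is uniform in the penalty, so it covers cross-validation and even tuning by an oracle who knows the coefficients.

We then find where this conclusion ends. Let $q$ be the fraction of nonzero coefficients. The critical value of $\mu^2$ is

$$
\frac{3+2\sqrt2}{\log(1/q)},\qquad 1,\qquad (6-4\sqrt2)\log(1/q)
$$

when the nonzero coefficients are Laplace, Gaussian, or of equal magnitude, respectively. Below it, Lasso's best gain is negligible relative to Ridge's. Above it, Ridge's best gain is negligible relative to Lasso's. In the first two cases the zero predictor remains asymptotically Bayes optimal at the boundary. Weakness in the sense of Shen and Xiu therefore does not by itself favor Ridge. We also determine the exponent of Lasso's best gain on both sides.

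Two lines of earlier work are closest. The first compares estimators to second order at low signal-to-noise ratios. Wang, Weng and Maleki (2020) show that Ridge is better than Lasso for i.i.d. designs and a fixed prior, letting the noise grow after a proportional limit. Guo, Weng and Maleki (2024) study the sparse sequence model. They show that linear shrinkage is second-order minimax when $\mu\to0$, and they compute the worst-case gain of soft thresholding in regimes with $\mu^2=o(\log(1/q))$. Ghosh, Guo, Weng and Maleki (2025) establish the second-order minimaxity of Ridge for isotropic Gaussian regression. These comparisons do not locate the point at which the ranking of Lasso and Ridge reverses.

The second line describes Lasso through a simpler denoising problem. Miolane and Montanari (2021) do so uniformly over a range of penalties. Javanmard and Montanari (2018) and Celentano, Montanari and Wei (2023) allow correlated Gaussian designs. We need to resolve a vanishing fraction of an error that itself vanishes, and we obtain this accuracy by studying the optimal value of the Lasso objective. At pure noise, this value is the square of the noise barrier of Bellec (2018). The final scalar calculations are of the kind used for rare and weak effects by Donoho and Jin (2004) and Jin and Ke (2016). The main new technical steps show that correlation among predictors changes neither the surviving noise nor the point at which signal overtakes it.

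Section 2 states the results and Section 3 concludes. Appendix A proves the results, using lemmas established in Appendix B.

**Notation:** We write $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$. The Euclidean and spectral norms are $\|\cdot\|$, and $\|w\|_A^2=w^\top Aw$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$, and "w.p.a.1" means with probability approaching one. The variable $N$ is standard normal. Soft thresholding, $\eta_t(x)=\operatorname{sgn}(x)(|x|-t)_+$, acts on vectors coordinatewise.

## 2 Theoretical Results

### 2.1 Model Setup

We use the model of Shen and Xiu (2024),

$$
y=X\beta_0+\varepsilon,
$$

with $X\in\mathbb R^{n\times p}$, $\beta_0$ and $\varepsilon$ independent.

**Assumption 1.** *$X=\Sigma_1^{1/2}Z\Sigma_2^{1/2}$, where $Z$ has i.i.d. standard Gaussian entries. The entries of $\Sigma_\varepsilon^{-1/2}\varepsilon$ are i.i.d. with mean zero, variance one and bounded fourth moment. The matrices $\Sigma_1,\Sigma_2,\Sigma_\varepsilon$ are deterministic, with eigenvalues in a fixed interval $[c_0,C_0]\subset(0,\infty)$.*

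Write $d_j=(\Sigma_2)_{jj}$. By a change of units we take $\operatorname{Tr}\Sigma_1=n$ and $\max_jd_j=1$. The predictors are *standardized* if $d_j=1$ for all $j$.

**Assumption 2.** *$\beta_{0,j}=\sqrt{\tau/(pq)}\,I_jb_j$, where the $I_j$ are Bernoulli$(q)$, the $b_j$ are copies of a fixed sub-exponential variable $b$ with mean zero and variance one, and all are independent.*

We call the law of $b$ the slab. Define

$$
\sigma^2=\frac{\operatorname{Tr}(\Sigma_1\Sigma_\varepsilon)}n,\qquad s=\frac{n\tau}{p\sigma^2},\qquad \mu^2=\frac sq,\qquad \Lambda=\log\frac1s .
$$

The rescaled coefficients $\theta=\sqrt n\beta_0/\sigma$ satisfy $\theta_j=\mu I_jb_j$ and $\mathbb E\theta_j^2=s$.

**Assumption 3.** *$s\to0$, $\ \tau\Lambda^3\to0$, $\ n\tau\to\infty$ and $pq\to\infty$.*

When $p\lesssim n$, the first two conditions amount to $s\to0$ and $\tau\to0$. Assumption 4 of Shen and Xiu (2024) implies Assumption 3. It also requires $\mu^2(\log p)^4\to0$, $n\tau\gg p^{2/3}(\log p)^4$ and $\liminf p/n>0$. We impose none of these, nor their conditions on limits of traces.

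### 2.2 Estimators

For $\lambda>0$, the Ridge and Lasso estimators are

$$
\hat\beta_r(\lambda)=\arg\min_\beta\ \frac1n\|y-X\beta\|^2+\frac{p\lambda}n\|\beta\|^2,\qquad
\hat\beta_l(\lambda)=\arg\min_\beta\ \frac1n\|y-X\beta\|^2+\frac{\lambda}{\sqrt n}\|\beta\|_1 .
$$

Since $X$ has a density, almost surely the Lasso solution is unique and has at most $n\wedge p$ nonzero entries, for every $\lambda>0$ (Tibshirani, 2013).

### 2.3 Zero's Optimality and Relative Prediction Error

Shen and Xiu call signals weak if the risk of zero, $\mathbb E\|\beta_0\|_{\Sigma_2}^2$, is asymptotically equivalent to the Bayes risk $\inf_{\hat\beta}\mathbb E\|\hat\beta-\beta_0\|_{\Sigma_2}^2$. This property extends well beyond their condition on $\mu$, as one expects from the minimax results of Guo et al. (2024).

**Proposition 1.** *Under Assumptions 1–3, suppose that $\varepsilon$ is Gaussian, $q\to0$ and $\mu^2=o(\log(1/q))$. Then the ratio of the risk of zero to the Bayes risk tends to one.*

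We compare an estimator with zero through

$$
\mathcal E(\hat\beta)=\frac n{\sigma^2}\Big(\|\hat\beta-\beta_0\|_{\Sigma_2}^2-\|\beta_0\|_{\Sigma_2}^2\Big),\qquad
\Delta(\hat\beta)=\frac{\mathcal E(\hat\beta)}{\sigma^2ps^2}.
$$

The quantity $\Delta$ is the relative prediction error of Shen and Xiu. Negative values mean that $\hat\beta$ predicts better than zero. The best gains of the two methods are

$$
G_r=-\inf_{\lambda>0}\mathcal E(\hat\beta_r(\lambda)),\qquad G_l=-\inf_{\lambda>0}\mathcal E(\hat\beta_l(\lambda)).
$$

Both are nonnegative, and both allow the penalty to depend on the data and on $\beta_0$.

### 2.4 Analysis of the Ridge Estimator

Theorem 2 of Shen and Xiu (2024, 2026) gives Ridge's error for penalties proportional to $1/\tau$. We need the following version, in which the penalty is unrestricted.

**Proposition 2.** *Under Assumptions 1–3, $G_r=(1+o_{\rm P}(1))\,s^2\operatorname{Tr}(\Sigma_2^2)$.*

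Thus $\inf_\lambda\Delta(\hat\beta_r(\lambda))$ is negative and of order one. Given $s$, its leading term depends on neither $q$ nor the slab.

### 2.5 Analysis of the Lasso Estimator

A Lasso penalty $\lambda$ corresponds to the threshold $t=\lambda/(2\sigma)$ on the marginal scores. Define

$$
\psi(x,t)=\mathbb E\,\eta_t(N+x)^2,\qquad v(t)=\sum_{j=1}^p\psi\big(0,t/\sqrt{d_j}\big).
$$

The function $v$ measures how much noise survives the threshold. For a deterministic sequence $t_n>0$ and $a>0$, put

$$
m_n=p\,\psi(0,t_n),\qquad R_n(a)=\frac{\mathbb E\,\psi(a\theta_1,t_n)}{\psi(0,t_n)}\ \ge1 .
$$

The ratio $R_n(a)$ compares what survives with and without a signal of amplitude $a$. We call $t_n$ *admissible* if $m_n\to\infty$, $m_n\lesssim n\tau$ and $\tau t_n^4\to0$. This ratio determines whether Lasso can gain an amount of order $m_n$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $t_n$ be admissible.*

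*(a) Suppose that $R_n(1+\delta)\to1$ for some $\delta>0$. Suppose also that the predictors are standardized or that $m_n/\log p\to\infty$. Then, for every $M\in(0,\infty)$,*

$$
\sup_{\lambda>0}\left|\frac{\mathcal E(\hat\beta_l(\lambda))}{m_n}\wedge M-\frac{v(\lambda/2\sigma)}{m_n}\wedge M\right|\xrightarrow{\rm P}0 .
$$

*In particular, $G_l=o_{\rm P}(m_n)$.*

*(b) Suppose that the predictors are standardized, $R_n(1)\to\infty$ and $m_nR_n(1)/(\log p)^3\to\infty$. Then there is a constant $c>0$ such that, w.p.a.1,*

$$
\mathcal E\big(\hat\beta_l(2\sigma t_n)\big)\le-c\,m_nR_n(1).
$$

The cap $M$ allows one statement to cover both finite and infinite limits. Taking $m_n=ps^2$ gives the scale of $\Delta$. With $U\sim\mathcal N(0,\Sigma_2)$, let

$$
\Delta^*(\lambda)=\frac{v(\lambda/2\sigma)}{\sigma^2ps^2}=\frac p{n^2\tau^2}\sum_{j=1}^p\frac{\mathbb E(2\sigma|U_j|-\lambda)_+^2}{4d_j}.
$$

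**Corollary 1.** *Under Assumptions 1–3, suppose that $\mu^2\Lambda\to0$ and $n\tau/\sqrt{p\log p}\to\infty$. Then, for every $M\in(0,\infty)$,*

$$
\sup_{\lambda>0}\big|\Delta(\hat\beta_l(\lambda))\wedge M-\Delta^*(\lambda)\wedge M\big|\xrightarrow{\rm P}0. \tag{1}
$$

*For standardized predictors the second condition can be weakened to $n\tau/\sqrt p\to\infty$.*

The hypotheses of Theorem 4 of Shen and Xiu (2024) imply those of Corollary 1. Their constant is $C_\lambda=pn^{-2}\tau^{-2}\sum_j\mathbb E(2\sigma|U_j|-\lambda)_+^2$, so $\Delta^*(\lambda)=C_\lambda/4$ for standardized predictors. The off-diagonal entries of $\Sigma_2$ do not appear in the limit.

### 2.6 The Boundary between Ridge and Lasso

To evaluate $R_n$ we specify the tail of the slab.

**Assumption 4.** *For some $B\in(0,\infty)$, either $-\log{\rm P}(|b|>x)\sim(x/B)^\alpha$ as $x\to\infty$ with $\alpha\in[1,\infty)$, or $\operatorname{ess\,sup}|b|=B$, in which case we set $\alpha=\infty$.*

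We use the conventions $1/\infty=0$, $x^\infty=0$ for $0\le x\le1$, and $x^\infty=\infty$ for $x>1$. Define

$$
\gamma_n=\mu B\Lambda^{1/\alpha-1/2},\qquad
\gamma^*_\alpha=\inf_{|x-2|<\sqrt2}\ x\Big(2x-\frac{x^2}2-1\Big)^{-1/\alpha}.
$$

**Theorem 2.** *Let Assumptions 1–4 hold, with standardized predictors and $n\tau/\sqrt p\to\infty$.*

*(a) If $\limsup\gamma_n<\gamma_\alpha^*$, then (1) holds with $\Delta^*(\lambda)=C_\lambda/4$, and $G_l/G_r\xrightarrow{\rm P}0$.*

*(b) If $\liminf\gamma_n>\gamma_\alpha^*$, then $\Delta(\hat\beta_l(2\sigma t_n))\xrightarrow{\rm P}-\infty$ for the threshold defined by $\psi(0,t_n)=s^2$, and $G_l/G_r\xrightarrow{\rm P}\infty$.*

The next result gives the size of Lasso's gain and does not require $n\tau/\sqrt p\to\infty$. Let

$$
u_*(\gamma)=\inf_{x>0}\Big\{\frac x2+\frac{1+(x/\gamma)^\alpha}x\Big\},\qquad \chi=\frac{u_*(\gamma)^2}2\ \ge1 .
$$

**Theorem 3.** *Let Assumptions 1–4 hold, with standardized predictors, $\gamma_n\to\gamma\in(0,\infty)$ and $\Lambda/\log p\to\vartheta\in[0,1]$.*

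*(a) If $\vartheta\chi<1$, then $G_l=p\,s^{\chi+o_{\rm P}(1)}$.*

*(b) If $\vartheta\chi>1$, then $G_l=O_{\rm P}(1)$. Moreover, for any sequence $m_n\to\infty$, w.p.a.1 Lasso predicts strictly worse than zero at every $\lambda$ with $v(\lambda/2\sigma)\ge m_n$.*

Ridge gains an amount of order $ps^2$, so the boundary in Theorem 2 is where $\chi=2$. Direct minimization gives $\gamma_1^*=1/(2-\sqrt2)$, $\gamma_2^*=\sqrt2$ and $\gamma_\infty^*=2-\sqrt2$, and hence Table 1. At these critical values $\Lambda\sim\log(1/q)$.

**Table 1: Lasso's Gain Exponent and the Critical Signal Size**

| Slab | $(\alpha,B)$ | $\chi$ is the limit of | Critical $\mu^2$ |
|---|---|---|---|
| Laplace | $(1,1/\sqrt2)$ | $\big(1+1/(\mu\sqrt\Lambda)\big)^2$ | $(3+2\sqrt2)/\Lambda$ |
| Gaussian | $(2,\sqrt2)$ | $1+1/\mu^2$ | $1$ |
| $\pm1$ | $(\infty,1)$ | $(\mu^2+2\Lambda)^2/(8\mu^2\Lambda)$, for $\mu^2\le2\Lambda$ | $(6-4\sqrt2)\Lambda$ |

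The last row agrees with known sequence-model calculations. For small $\mu^2/\Lambda$ it gives $\chi\Lambda\approx\Lambda^2/(2\mu^2)$, the exponent found by Guo et al. (2024). Its curve $\vartheta\chi=1$ is the boundary for the maximum test in Donoho and Jin (2004).

The Gaussian slab is the one used by Giannone, Lenza and Primiceri (2021). For i.i.d. observations, $\mu^2\sim nR^2/(pq)$ with $R^2=\tau/(\tau+\sigma^2)$. Ridge therefore wins when the expected number of nonzero coefficients exceeds $nR^2$ by a fixed factor, and Lasso wins when it falls short by a fixed factor.

As an example, take $p=n$, identity covariances, Gaussian noise, a Gaussian slab, $q=n^{-1/4}$ and $\tau=2q$. By Proposition 1 the signals are weak, and zero has error of order $n^{-1/4}$. Ridge reduces this error by an amount of order $n^{-1/2}$, whereas Lasso reduces it by $n^{-3/8+o_{\rm P}(1)}$. With a Laplace slab and $\tau=6q/\log(1/q)$, Lasso wins even though $\mu\to0$. This is consistent with Ridge's second-order minimaxity, which concerns the least favorable coefficients.

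## 3 Conclusion

Lasso's failure under weak signals has a sharp boundary. Below it, Lasso's relative error is exactly the cost of the noise it retains, and no tuning rule helps. Above it, true signals dominate the largest scores and Lasso overtakes Ridge. The location depends on the tail of the coefficients, a feature to which Ridge's gain is insensitive.

Our results concern convergence in probability for Gaussian designs. They do not cover the critical cases $\gamma_n\to\gamma_\alpha^*$ and $\vartheta\chi=1$. When $n\tau\lesssim\sqrt p$ and $\vartheta\chi>1$, both gains are $O_{\rm P}(1)$ and we do not rank them.

## A Mathematical Proofs

Throughout, write

$$
\Sigma=\Sigma_2,\qquad \hat\Sigma=X^\top X/n,\qquad z=X^\top y/(\sigma\sqrt n),\qquad \nu=\Sigma\theta .
$$

An estimator with $w=\sqrt n\hat\beta/\sigma$ has $\mathcal E=\|w\|_\Sigma^2-2\nu^\top w$. Both $\|\theta\|^2$ and $\|\nu\|^2$ are $O_{\rm P}(ps)$, and $ps\asymp n\tau$. Lemma 1 gives

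$$
z=\nu+\varsigma\xi+r,\qquad \varsigma=1+O_{\rm P}(\sqrt\tau),\qquad\|r\|=O_{\rm P}(1), \tag{A1}
$$

where $\xi\sim\mathcal N(0,\Sigma)$ is independent of $\theta$.

### A.1 Proof of Proposition 1

The Bayes risk equals $\mathbb E\|\beta_0\|_\Sigma^2-\mathbb E\|\mathbb E(\beta_0\mid X,y)\|_\Sigma^2$. It therefore suffices to prove $\mathbb E[\mathbb E(I_jb_j\mid X,y)^2]=o(q)$ uniformly in $j$.

Following Shen and Xiu (2024), we also reveal the other coefficients, which can only increase this quantity. Call the enlarged information $\mathcal G$. Given $X$, a sufficient statistic is $Y=a\mu I_jb_j+N$, where $a^2=\sigma^2X_{\cdot j}^\top\Sigma_\varepsilon^{-1}X_{\cdot j}/n$ has bounded mean.

Let $\pi={\rm P}(I_j=1\mid\mathcal G)$. The conditional Cauchy–Schwarz inequality gives

$$
\mathbb E[\mathbb E(I_jb_j\mid\mathcal G)^2]\le\mathbb E[\pi I_jb_j^2]=q\,\mathbb E[\pi b_j^2\mid I_j=1].
$$

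The likelihood ratio of any mean against zero is at most $e^{Y^2/2}$, so $\pi\le qe^{Y^2/2}/(1-q)$. Also $\mathbb E(Y^2\mid I_j=1)\lesssim1+\mu^2=o(\log(1/q))$. Hence $\pi\to0$ in probability given $I_j=1$, uniformly in $j$. Since $\pi\le1$ and $b^2$ is integrable, the last expectation tends to zero. ∎

### A.2 Proof of Proposition 2

With $h=n/(p\lambda)$, the rescaled Ridge estimator is $w_h=h(\mathbb I+h\hat\Sigma)^{-1}z$. The $n\wedge p$ singular values of $Z$ lie in $[\,|\sqrt p-\sqrt n|-x,\ \sqrt p+\sqrt n+x\,]$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Thus $\|\hat\Sigma\|\le Q:=C(1+p/n)$ w.p.a.1 for a constant $C$. Note that $sQ\lesssim s+\tau\to0$.

By (A1), $\|z\|_\Sigma^2=(1+o_{\rm P}(1))\operatorname{Tr}(\Sigma^2)$. A quadratic form in $\theta$ whose matrix has bounded norm has variance $O(p\,\mathbb E\theta_1^4)=O((ps)^2/(pq))$. Given $\theta$, each of $\nu^\top\hat\Sigma\theta$, $\|\nu\|_{\hat\Sigma}^2$ and $\|\theta\|_{\hat\Sigma}^2$ has variance $O(\|\theta\|^4/n)$, and $\mathbb E\hat\Sigma=\Sigma$. Chebyshev's inequality therefore gives

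$$
\nu^\top\hat\Sigma\theta=(1+o_{\rm P}(1))\,s\operatorname{Tr}(\Sigma^2),\qquad \|\nu\|_{\hat\Sigma}^2+\|\theta\|_{\hat\Sigma}^2\lesssim ps\quad\text{w.p.a.1}.
$$

Fix a small $\kappa>0$ and first let $h\le\kappa/Q$. Then $\|w_h\|_\Sigma^2=h^2\|z\|_\Sigma^2(1+O(\kappa))$. Substitute $z=\hat\Sigma\theta+X^\top\varepsilon/(\sigma\sqrt n)$ and expand the inverse in the noise term to obtain

$$
\big|h^{-1}\nu^\top w_h-\nu^\top\hat\Sigma\theta\big|\le\kappa\|\nu\|_{\hat\Sigma}\|\theta\|_{\hat\Sigma}+\sum_{i\ge0}\kappa^i\,\frac{|\nu^\top(\hat\Sigma/Q)^iX^\top\varepsilon|}{\sigma\sqrt n}.
$$

The series does not depend on $h$. Given $(X,\theta)$, its mean is $O(\|\nu\|_{\hat\Sigma})$, so it is $o_{\rm P}(ps)$. Consequently, w.p.a.1 and uniformly in $h\le\kappa/Q$,

$$
\mathcal E=\operatorname{Tr}(\Sigma^2)\big\{h^2(1+O(\kappa))-2hs(1+O(\kappa))\big\}.
$$

This range contains $h=s$, so the infimum over it is $-(1+O(\kappa))s^2\operatorname{Tr}(\Sigma^2)$.

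Now let $h>\kappa/Q$. Since $\|w_h\|$ increases with $h$, we have $\|w_h\|^2\gtrsim\kappa^2p/Q^2$ w.p.a.1. If $p\le4n$, this dominates $\|\nu\|^2$, so $\mathcal E>0$. If $p>4n$, then $XX^\top\succeq cp\,\mathbb I$ w.p.a.1, and uniformly in $h$,

$$
|\nu^\top w_h|=\frac{\sqrt n}\sigma\big|\nu^\top X^\top(XX^\top+p\lambda\mathbb I)^{-1}y\big|\lesssim\frac{\sqrt n\,\|X\nu\|\|y\|}p=O_{\rm P}\Big(\frac{n^2\sqrt\tau}p\Big)=o_{\rm P}\Big(\frac p{Q^2}\Big).
$$

Again $\mathcal E>0$. Letting $\kappa\downarrow0$ completes the proof. ∎

### A.3 Proof of Theorem 1

Let $\hat w_t=\sqrt n\hat\beta_l(2\sigma t)/\sigma$ and $\mathcal E_t=\|\hat w_t\|_\Sigma^2-2\nu^\top\hat w_t$. For a positive semidefinite matrix $A$, define

$$
V_A(x,t)=\sup_w\big\{2x^\top w-2t\|w\|_1-\|w\|_A^2\big\}=\sup_{w\ne0}\frac{(x^\top w-t\|w\|_1)_+^2}{\|w\|_A^2}, \tag{A2}
$$

with $0/0=0$. The second form follows by optimizing over the scale of $w$. The vector $\hat w_t$ attains the first supremum for $(A,x)=(\hat\Sigma,z)$, so

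$$
V_{\hat\Sigma}(z,t)=\|\hat w_t\|_{\hat\Sigma}^2=z^\top\hat w_t-t\|\hat w_t\|_1 . \tag{A3}
$$

Each $V_A$ is nonincreasing in $t$, and $V_{\mathbb I}(x,t)=\|\eta_t(x)\|^2$. Put $D=V_\Sigma^{1/2}$. By (A2), $D$ is Lipschitz in $x$, is positively homogeneous in $(x,t)$, and satisfies $D(x,t)\asymp\|\eta_t(x)\|$.

Lemma 4(i) gives $|(\log v)'(t)|\lesssim t$ for $t\ge1$. It follows that, for any deterministic $t\to\infty$ with $\tau t^4\to0$ and $v(t)\to\infty$,

$$
\|\eta_t(\varsigma\xi)\|^2\asymp v(t)\quad\text{w.p.a.1}. \tag{A4}
$$

Indeed, $\eta_t(\varsigma\xi)=\varsigma\eta_{t/\varsigma}(\xi)$ and $|t/\varsigma-t|\le1/t$ w.p.a.1. The variables $\|\eta_{t\pm1/t}(\xi)\|$ have second moments of order $v(t)$, and bounded variances by Lemma 3. Note also that admissibility implies $t_n\to\infty$ and $t_n^2\lesssim\log p$.

**Step 1: Replacing the sample covariance.** Let $K_n=\Lambda\wedge(\tau\Lambda^3)^{-1/4}\to\infty$, and define $t_0$ by $v(t_0)=K_n\Lambda n\tau$. We have $p\psi(0,t/\sqrt{c_0})\le v(t)\le p\psi(0,t)$ and $s\lesssim K_n\Lambda n\tau/p\lesssim\Lambda^2s$. Hence $t_0$ exists for large $n$, $t_0\to\infty$ and $t_0^2\lesssim\Lambda$.

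Set $t'=t_0-1/t_0$. Let $x=z+a\nu$ with $|a|\le1$, and suppose that $x^\top w\ge t\|w\|_1$ for some $t\ge t_0$. Then

$$
t_0\|w\|_1\le x^\top w\le t'\|w\|_1+\|\eta_{t'}(x)\|\|w\|,
$$

so $\|w\|_1\le t_0\|\eta_{t'}(x)\|\|w\|$. By (A1) and (A4), $\sup_{|a|\le1}\|\eta_{t'}(x)\|^2=O_{\rm P}(K_n\Lambda n\tau)$. Thus, w.p.a.1, every such $w$ satisfies $\|w\|_1^2\le k\|w\|^2$, where $k=\lceil K_n^2\Lambda^2n\tau\rceil$.

Here $k/p\lesssim\Lambda^4s\to0$ and $k\log(ep/k)/n\lesssim K_n^2\Lambda^3\tau\to0$. By Lemma 2, $\|w\|_{\hat\Sigma}^2=(1+o_{\rm P}(1))\|w\|_\Sigma^2$ uniformly over these $w$. Only these vectors contribute to the ratio in (A2), and $\hat w_t$ is among them by (A3). Therefore, uniformly in $t\ge t_0$ and $|a|\le1$,

$$
V_{\hat\Sigma}(z+a\nu,t)=(1+o_{\rm P}(1))V_\Sigma(z+a\nu,t),\qquad\|\hat w_t\|_\Sigma^2=(1+o_{\rm P}(1))V_{\hat\Sigma}(z,t). \tag{A5}
$$

**Step 2: Small penalties.** By (A1) and (A3)–(A5), w.p.a.1 every $t\le t_0$ satisfies

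$$
\|\hat w_t\|_{\hat\Sigma}^2\ge V_{\hat\Sigma}(z,t_0)\gtrsim\|\eta_{t_0}(z)\|^2\gtrsim K_n\Lambda n\tau .
$$

The vector $\hat w_t$ has at most $n\wedge p$ nonzero entries. Lemma 2 with $k=n\wedge p$ gives $\|\hat w_t\|_{\hat\Sigma}^2\lesssim\log(e+p/n)\|\hat w_t\|^2$. Since $p/n\lesssim1/s$, the logarithm is $O(\Lambda)$. Hence $\|\hat w_t\|^2\gtrsim K_nn\tau$, which dominates $\|\nu\|^2$. It follows that

$$
\inf_{t\le t_0}\mathcal E_t/m_n\xrightarrow{\rm P}\infty,\qquad\inf_{t\le t_0}v(t)/m_n\to\infty. \tag{A6}
$$

**Step 3: A deterministic comparison with soft thresholding.** We now prove part (a). Since $R_n(a)$ is nondecreasing in $a$, we may assume $\delta\le1$. For a fixed $t$, define

$$
\bar\xi=\xi-\eta_t(\xi),\qquad w_j^*=\eta_t(\xi_j)/d_j,\qquad\zeta=\Sigma w^*-\eta_t(\xi),\qquad W=\eta_t(\xi)^\top w^* .
$$

Then $\mathbb EW=v(t)$. The function $\Gamma(w)=t\|w\|_1-\bar\xi^\top w$ is nonnegative and vanishes at $w^*$. Put $\rho(x)=\max_\pm\|\eta_t(\bar\xi\pm x)\|$. Since $(\bar\xi\pm x)^\top w\le t\|w\|_1+\rho(x)\|w\|$,

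$$
|x^\top w|\le\Gamma(w)+\rho(x)\|w\|\qquad\text{for all }x,w.
$$

Apply this to $x=(1+\delta)\nu$ and to $x=K\zeta$, where $K=2(1+\delta)/\delta$. This choice makes $(1+\delta/2)/(1+\delta)+1/K=1$. With $\bar\rho=\rho((1+\delta)\nu)+\rho(K\zeta)$, we obtain

$$
|a\nu^\top w|+|\zeta^\top w|\le\Gamma(w)+\bar\rho\|w\|\qquad\text{for }|a|\le1+\delta/2 .
$$

On the other hand,

$$
(\xi+a\nu)^\top w-t\|w\|_1=w^{*\top}\Sigma w+a\nu^\top w-\zeta^\top w-\Gamma(w).
$$

The right side is at most $w^{*\top}\Sigma w+\bar\rho\|w\|$ for every $w$. At $w=w^*$ it is at least $\|w^*\|_\Sigma^2-\bar\rho\|w^*\|$. By (A2), $|D(\xi+a\nu,t)-\|w^*\|_\Sigma|\lesssim\bar\rho$. Moreover, $|\|w^*\|_\Sigma^2-W|=|\zeta^\top w^*|\le\bar\rho\|w^*\|$. Therefore

$$
\sup_{|a|\le1+\delta/2}\big|D(\xi+a\nu,t)-\sqrt{v(t)}\big|\lesssim F(t):=\big|\sqrt W-\sqrt{v(t)}\big|+\rho(K\zeta)+\rho((1+\delta)\nu). \tag{A7}
$$

**Step 4: Moments of the error.** We claim that, uniformly in $t\ge t_0/2$,

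$$
\mathbb EF(t)=o(1)\sqrt{v(t)+m_n},\qquad\operatorname{Var}F(t)=o(m_n). \tag{A8}
$$

For standardized predictors we prove this conditionally on $\theta$, with $o(1)$ replaced by a function of $\theta$ that tends to zero in probability.

Both $\sqrt W$ and $\rho(K\zeta)$ are Lipschitz in $\xi$ with constants independent of $t$, so their variances are bounded. It follows that $\mathbb E(\sqrt W-\sqrt{v(t)})^2\lesssim1$. Lemma 6 gives $\mathbb E\rho(K\zeta)^2\lesssim v(t)/t^2$. This handles the first two terms of $F$, which do not involve $\theta$.

For the third term, let

$$
Y_j=\frac{\psi\big((1+\delta)\nu_j/\sqrt{d_j},\,t_n\big)}{\psi(0,t_n)}-1\ \ge0 .
$$

The coefficients $\Sigma_{jl}/\sqrt{d_j}$ of $\nu_j/\sqrt{d_j}$ are bounded in absolute value by $\sqrt{d_l}\le1$. Their squares sum to $(\Sigma^2)_{jj}/d_j\le C_0$. Lemma 5 and $R_n(1+\delta)\to1$ therefore give $\max_j\mathbb EY_j\to0$.

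Apply Lemma 4(iv) to each coordinate. Then use Lemma 4(iii) if $t/\sqrt{d_j}\le t_n$, and Lemma 4(ii) otherwise. This yields

$$
\mathbb E\big[\rho((1+\delta)\nu)^2\mid\theta\big]\le2\sum_jY_j\big\{\psi(0,t/\sqrt{d_j})+\psi(0,t_n)\big\}.
$$

For standardized predictors the right side equals $2(v(t)+m_n)\,p^{-1}\sum_jY_j$, and $p^{-1}\sum_jY_j=o_{\rm P}(1)$. The conditional variance is bounded by Lemma 3, so (A8) follows.

Otherwise $m_n/\log p\to\infty$. Taking expectations gives the first part of (A8). By Lemma 3, the variance is $O(1+\mathbb E\max_j\theta_j^2)$. Lemma 4(ii) gives

$$
\mathbb E\max_j\theta_j^2\le2t_n^2+2p\,\mathbb E(|\theta_1|-t_n)_+^2\le2t_n^2+4m_n(R_n(1)-1)=o(m_n),
$$

which proves (A8) in this case too.

**Step 5: Uniformity in the penalty.** Fix $\kappa\in(0,1)$. Let $T$ consist of $t_0/2$ and all $t>t_0/2$ such that $v(t)=\kappa m_n(1+\kappa)^i$ for an integer $i\ge0$. On $T$ we have $v+m_n\le2v/\kappa$, and $\sum_{t\in T}m_n/v(t)$ is bounded in $n$. By (A8), Chebyshev's inequality and a union bound, w.p.a.1 we have $F(t)\le\kappa\sqrt{v(t)}$ for all $t\in T$.

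Both $D$ and $v$ are nonincreasing in $t$. The function $v$ changes by a factor of at most $1+\kappa$ between neighboring points of $T$, and it equals $\kappa m_n$ at the largest point. Since $\kappa$ is arbitrary, (A7) implies

$$
\sup_{t\ge t_0/2}\ \sup_{|a|\le1+\delta/2}\frac{|V_\Sigma(\xi+a\nu,t)-v(t)|}{v(t)+m_n}\xrightarrow{\rm P}0. \tag{A9}
$$

By (A1), uniformly in $a$ and $t$,

$$
D(z+a\nu,t)=\varsigma D\big(\xi+(1+a)\nu/\varsigma,\ t/\varsigma\big)+O_{\rm P}(1).
$$

Also $v(t/\varsigma)=v(t)+o_{\rm P}(v(t)+m_n)$ uniformly in $t\ge t_0$. For $t\le4t_n$ this follows from $t_n^2|\varsigma-1|=o_{\rm P}(1)$. For $t>4t_n$, both terms are w.p.a.1 at most $p\psi(0,2t_n)=o(m_n)$. Combining these facts with (A5) and (A9) gives

$$
V_{\hat\Sigma}(z+a\nu,t)=v(t)+o_{\rm P}(v(t)+m_n)\qquad\text{uniformly in }t\ge t_0,\ |a|\le\delta/4 .
$$

Evaluating the first objective in (A2) at $\hat w_t$ shows that

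$$
2a\,\nu^\top\hat w_t\le V_{\hat\Sigma}(z+a\nu,t)-V_{\hat\Sigma}(z,t).
$$

The choices $a=\pm\delta/4$ give $\nu^\top\hat w_t=o_{\rm P}(v(t)+m_n)$. With the second relation in (A5), we conclude that $\mathcal E_t=v(t)+o_{\rm P}(v(t)+m_n)$ uniformly in $t\ge t_0$. Together with (A6), this proves part (a).

**Step 6: Proof of part (b).** Write $t=t_n$ and $M_n=m_nR_n(1)=p\,\mathbb E\psi(\theta_1,t)$. Since $v(t)=m_n\lesssim n\tau$, we have $t\ge t_0$ for large $n$. Put $D_1^2=V_{\hat\Sigma}(z,t)$ and $D_0^2=V_{\hat\Sigma}(z-\nu,t)$. By (A2) and (A3),

$$
D_1^2-\nu^\top\hat w_t=(z-\nu)^\top\hat w_t-t\|\hat w_t\|_1\le D_0D_1 .
$$

Hence (A5) gives

$$
\mathcal E_t\le-(1-o_{\rm P}(1))D_1^2+2D_0D_1 .
$$

By (A1), (A4) and (A5), $D_0^2=O_{\rm P}(m_n)=o_{\rm P}(M_n)$. It remains to prove that $D_1^2\gtrsim M_n$ w.p.a.1.

Let $f=\|\eta_{t+1/t}(\xi+\nu)\|$. We have $|\eta_{t+1/t}(x+x')|\le|\eta_t(x)|+|\eta_{1/t}(x')|$, and $|1-\varsigma|\le t^{-2}$ w.p.a.1. Consequently, w.p.a.1,

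$$
D_1\gtrsim\|\eta_t(z)\|\ge f-\|\eta_t(\xi)\|-\|r\|=f-O_{\rm P}(\sqrt{m_n}).
$$

Standardization gives $\mathbb E(\nu_j\mid\theta_j)=\theta_j$. By Jensen's inequality and Lemma 4(i) and (iii),

$$
\mathbb Ef^2\ge p\,\mathbb E\psi(\theta_1,t+1/t)\ge M_n\frac{\psi(0,t+1/t)}{\psi(0,t)}\gtrsim M_n .
$$

Next, $\mathbb E\max_jI_jb_j^2\le x^2+pq\,\mathbb E[b^2;|b|>x]$ for every $x>0$. Taking $x$ to be a large multiple of $\log(pq)$ and applying Lemma 3 gives $\operatorname{Var}f\lesssim1+\mu^2\log^2(pq)$.

If $\mu\le4t$, this is $O((\log p)^3)=o(M_n)$. If $\mu>4t$, then

$$
M_n\ge p\,\mathbb E(|\theta_1|-t)_+^2\ge pq\,{\rm P}(|b|>1/2)\,\mu^2/16,
$$

and the variance is again $o(M_n)$. Chebyshev's inequality gives $f^2\gtrsim M_n$ w.p.a.1. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

Define $t_n$ by $\psi(0,t_n)=s^2$. Then $t_n=(2+o(1))\sqrt\Lambda$ and $m_n=ps^2\asymp n^2\tau^2/p$, so $t_n$ is admissible. Let

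$$
H(u,\gamma)=\sup_{x\ge0}\big\{ux-x^2/2-(x/\gamma)^\alpha\big\}. \tag{A10}
$$

The supremum is attained. The substitution $x=\gamma x'$ shows that $H$ is continuous in $\gamma>0$.

The expression $2x-x^2/2-1$ is positive exactly when $|x-2|<\sqrt2$. If $\gamma<\gamma_\alpha^*$, the objective in $H(2,\gamma)$ is therefore less than one at every $x$, so $H(2,\gamma)<1$. If $\gamma>\gamma_\alpha^*$, it exceeds one at some $x$, so $H(2,\gamma)>1$.

For Theorem 2(a), choose $\gamma$ and $\delta>0$ with $\limsup\gamma_n<\gamma<(1+\delta)\gamma<\gamma_\alpha^*$. Lemma 7 gives $R_n(1+\delta)\to1$. Apply Theorem 1(a) and Proposition 2.

For Theorem 2(b), Lemma 7 gives $R_n(1)\ge s^{-c}$ for some $c\in(0,1)$ and all large $n$. Since $ps^2\ge1$ eventually, $m_nR_n(1)\ge ps^{2-c}\ge p^{c/2}$. Apply Theorem 1(b) and Proposition 2.

For Corollary 1, every sub-exponential slab satisfies ${\rm P}(|b|>x)\le2e^{-x/B}$ for some $B$. The upper bound in Lemma 7 then applies with $\alpha=1$ and $\gamma_n=\mu B\sqrt\Lambda\to0$. It gives $R_n(2)\to1$, and Theorem 1(a) applies. ∎

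### A.5 Proof of Theorem 3

Write $u_*=u_*(\gamma)\ge\sqrt2$. By definition, $H(u,\gamma)>1$ for $u>u_*$, and $H(u_*,\gamma)\le1$. Since $H$ is convex in $u$ and $H(0,\gamma)=0$, we also have $H(u,\gamma)<1$ for $u<u_*$. Suppose that $t_n=(u+o(1))\sqrt\Lambda$. Lemma 7 and the continuity of $H$ give

$$
u>u_*\ \Rightarrow\ R_n(1)\to\infty,\qquad u<u_*\ \Rightarrow\ R_n(1+\delta)\to1\ \text{ for some }\delta>0 .
$$

(a) Let $u>\sqrt2$ satisfy $\vartheta u^2/2<1$, and take $t_n=u\sqrt\Lambda$. Then $m_n=ps^{u^2/2+o(1)}$ exceeds a positive power of $p$ and is $o(n\tau)$. Also $\tau t_n^4\lesssim\tau\Lambda^2\to0$, so $t_n$ is admissible.

For $u>u_*$, Theorem 1(b) gives $G_l\ge m_n$ w.p.a.1. Letting $u\downarrow u_*$ proves the lower bound. If $u_*>\sqrt2$, Theorem 1(a) and $u\uparrow u_*$ prove the upper bound. If $u_*=\sqrt2$, the upper bound follows from $G_l\le\|\theta\|_\Sigma^2=O_{\rm P}(ps)$.

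(b) Take any $m_n\to\infty$. Decreasing it if necessary, assume $m_n\le n\tau\wedge\log p$. The threshold defined by $p\psi(0,t_n)=m_n$ satisfies

$$
t_n\sim\sqrt{2\log p}\sim\sqrt{2/\vartheta}\,\sqrt\Lambda .
$$

It is admissible, and $\sqrt{2/\vartheta}<u_*$. Theorem 1(a) gives the claim of strictly worse prediction, as well as $G_l=o_{\rm P}(m_n)$. Since $m_n$ may diverge arbitrarily slowly, $G_l=O_{\rm P}(1)$. ∎

## B Technical Lemmas and Their Proofs

We use the following Gaussian inequality. For $\xi\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|\le C_0$, a Lipschitz function $f$, and $k\in\{2,6\}$,

$$
\mathbb E|f(\xi)-\mathbb Ef(\xi)|^k\lesssim\mathbb E\|\nabla f(\xi)\|^k. \tag{B1}
$$

For $k=2$ this is Poincaré's inequality. Both cases follow from the Maurey–Pisier inequality (Pisier, 1986). Lemmas 1–3 rest on standard arguments, which we include for completeness.

**Lemma 1.** *Under Assumptions 1–3, (A1) holds, possibly on an enlarged probability space.*

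*Proof.* Condition on $(\beta_0,\varepsilon)$. Choose a unit vector $u$ with $\Sigma^{1/2}\beta_0=\|\beta_0\|_\Sigma u$, and put $g=Zu$ and $P=\mathbb I-uu^\top$. The response $y=\|\beta_0\|_\Sigma\Sigma_1^{1/2}g+\varepsilon$ depends on $Z$ only through $g$, and $ZP$ is independent of $g$. We may therefore write $PZ^\top\Sigma_1^{1/2}y=\|\Sigma_1^{1/2}y\|Pg'$, where $g'\sim\mathcal N(0,\mathbb I_p)$ is independent of $(\beta_0,\varepsilon,g)$. Thus

$$
X^\top y=\Sigma^{1/2}\big\{u\,g^\top\Sigma_1^{1/2}y+\|\Sigma_1^{1/2}y\|(g'-uu^\top g')\big\}.
$$

Second moment calculations give

$$
g^\top\Sigma_1^{1/2}y=n\|\beta_0\|_\Sigma+O_{\rm P}(\sqrt n),\qquad \varepsilon^\top\Sigma_1\varepsilon=n\sigma^2+O_{\rm P}(\sqrt n),\qquad\|X\beta_0\|=O_{\rm P}(\sqrt{n\tau}).
$$

Set $\xi=\Sigma^{1/2}g'$ and $\varsigma=\|\Sigma_1^{1/2}y\|/(\sigma\sqrt n)$. The claim follows because $u^\top g'=O_{\rm P}(1)$ and $n^{-1/2}\lesssim\sqrt\tau$. ∎

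**Lemma 2.** *Let $1\le k\le p$ be deterministic integers, let $p\to\infty$, and put $\omega=k\log(ep/k)/n$. Then, w.p.a.1, every $w\in\mathbb R^p$ satisfies*

$$
|w^\top(\hat\Sigma-\Sigma)w|\lesssim(\sqrt\omega+\omega)\big(\|w\|^2+\|w\|_1^2/k\big).
$$

*Proof.* For a fixed unit vector $w$, the variable $w^\top\hat\Sigma w$ has the law of $\|w\|_\Sigma^2\,g^\top\Sigma_1g/n$, with $g$ standard Gaussian. By Bernstein's inequality, it lies within $C(\sqrt{x/n}+x/n)$ of its mean with probability at least $1-2e^{-x}$.

Take a $1/4$-net of the unit sphere in every coordinate subspace of dimension $2k\wedge p$. These nets contain at most $e^{Cn\omega}$ points in total, and $n\omega\to\infty$. A union bound shows that, w.p.a.1, all corresponding principal submatrices of $\hat\Sigma-\Sigma$ have norm $O(\sqrt\omega+\omega)$.

Split $w$ into blocks $w_1,w_2,\dots$ of $k$ coordinates, in decreasing order of magnitude. Then $\sum_i\|w_i\|\le\|w\|+\|w\|_1/\sqrt k$. Summing the submatrix bound over pairs of blocks proves the claim. ∎

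**Lemma 3.** *Suppose that $f(\xi,\theta)$ has a bounded Lipschitz constant and is convex in $\theta$. Then $\operatorname{Var}(f\mid\theta)\lesssim1$ and $\operatorname{Var}f\lesssim1+\mathbb E\max_j\theta_j^2$.*

*Proof.* The first bound is (B1). By independence, $\operatorname{Var}f\le\mathbb E\operatorname{Var}(f\mid\theta)+\mathbb E\operatorname{Var}(f\mid\xi)$. Let $f_j$ be the value of $f$ after $\theta_j$ is replaced by an independent copy $\theta_j'$. Let $g$ be a subgradient of $f$ in $\theta$ at the original point. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Chapter 3) and convexity give

$$
\mathbb E\operatorname{Var}(f\mid\xi)\le\sum_j\mathbb E(f-f_j)_+^2\le\mathbb E\sum_jg_j^2(\theta_j-\theta_j')^2\lesssim\mathbb E\max_j\theta_j^2.\qquad∎
$$

**Lemma 4.** *The function $\psi$ has the following properties.*

*(i) For $t\ge1$, we have $\psi(0,t)\asymp t^{-3}e^{-t^2/2}$, $\ -\partial_t\psi(0,t)\asymp t\,\psi(0,t)$ and ${\rm P}(|N|>t)\asymp t^2\psi(0,t)$.*

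*(ii) The second derivative $\partial_x^2\psi(x,t)=2{\rm P}(|N+x|>t)$ is nondecreasing in $|x|$, and*

$$
\psi(x,t)-\psi(0,t)=2x^2\int_0^1(1-h)\,{\rm P}(|N+hx|>t)\,dh .
$$

*This difference is nonincreasing in $t$ and is at least $(|x|-t)_+^2/2$.*

*(iii) The ratio $\psi(x,t)/\psi(0,t)$ is nondecreasing in $t$.*

*(iv) With $\bar N=N-\eta_t(N)$, we have $\mathbb E\,\eta_t(\bar N+x)^2\le\psi(x,t)-\psi(0,t)$.*

*Proof.* Part (i) follows from $\int_0^\infty h^ke^{-th-h^2/2}dh\asymp t^{-k-1}$ for $k=0,1,2$.

Part (ii) follows by differentiation and Taylor's formula, since $\psi$ is even in $x$. The lower bound uses $\partial_x^2\psi\ge1$ for $|x|\ge t$.

In (iii), the ratio is the mean of the nondecreasing function $u\mapsto e^{-x^2/2}\cosh(xu)$ under the density on $(0,\infty)$ proportional to $(u-t)_+^2e^{-u^2/2}$. These densities increase with $t$ in the likelihood ratio order.

For (iv), let $\bar N'=N+x-\eta_t(N+x)\in[-t,t]$. Since $\eta_t(N)(\bar N-\bar N')\ge0$,

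$$
\eta_t(N+x)^2-\eta_t(N)^2-2x\eta_t(N)=(\bar N+x-\bar N')^2+2\eta_t(N)(\bar N-\bar N')\ge\eta_t(\bar N+x)^2 .
$$

Take expectations and use $\mathbb E\eta_t(N)=0$. ∎

The next lemma shows that mixing coefficients through $\Sigma$ cannot make an invisible signal visible in the tail.

**Lemma 5.** *Let $T_1,\dots,T_p$ be i.i.d. with mean zero and finite variance, and put $R=\mathbb E\psi(T_1,t)/\psi(0,t)$. If $|a_l|\le1$ and $\sum_la_l^2\le C_0$, then*

$$
\frac{\mathbb E\,\psi(\sum_la_lT_l,\,t)}{\psi(0,t)}-1\le2\big(e^{2C_0(R-1)}-1\big).
$$

*Proof.* Let $f(x)=\mathbb E(N+x-t)_+^2$, so that $\psi(x,t)=f(x)+f(-x)$. The function $f''(x)=2{\rm P}(N\le x-t)$ is increasing and log-concave. For $x,h\ge0$, log-concavity gives

$$
f''(x+h)f''(0)\le f''(x)f''(h),\qquad f''(x)f''(-h)\le f''(x-h)f''(0).
$$

Since $f(x)=\int_0^\infty hf''(x-h)\,dh$, the second inequality implies $f''(x)/f''(0)\le f(x)/f(0)$ for $x\ge0$. Consequently, for all real $x$ and $h$,

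$$
f''(x+h)\le f''(x_++|h|)\le\Big(1+\frac{f(x)}{f(0)}\Big)\,\partial_x^2\psi(h,t).
$$

Let $S_l=\sum_{i\le l}a_iT_i$ and $A_l=1+\mathbb Ef(S_l)/f(0)$. Expand $f(S_l)$ about $S_{l-1}$. The linear term has mean zero. Independence, the last display and Lemma 4(ii) give

$$
\begin{aligned}
\mathbb Ef(S_l)-\mathbb Ef(S_{l-1})&\le A_{l-1}\,a_l^2\,\mathbb E\Big[T_l^2\int_0^1(1-h)\,\partial_x^2\psi(hT_l,t)\,dh\Big]\\
&=A_{l-1}\,a_l^2\,(R-1)\,\psi(0,t).
\end{aligned}
$$

As $\psi(0,t)=2f(0)$, we obtain $A_l\le A_{l-1}\{1+2a_l^2(R-1)\}$. Since $A_0=2$, it follows that $A_p\le2e^{2C_0(R-1)}$. Apply the same argument to $-S_p$ and average the two bounds. ∎

The following lemma shows that the selected noise variables interact negligibly. Its bound does not require the rows of $\Sigma$ to have bounded $\ell_1$ norms.

**Lemma 6.** *With the notation of Step 3 in Section A.3, for each fixed $K$ we have $\mathbb E\rho(K\zeta)^2\lesssim v(t)/t^2$, uniformly in $t\ge1$.*

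*Proof.* Write $\psi_j=\psi(0,t/\sqrt{d_j})$. Note that $\zeta_j=\sum_{k\ne j}\Sigma_{jk}\eta_t(\xi_k)/d_k$ and $\sum_k\Sigma_{jk}^2\le C_0$. Choose $\kappa\in(0,1)$ so that $(1-\kappa)^3\ge(1+\kappa)(1-c_0/2)$. Since $|\bar\xi_j|=|\xi_j|\wedge t$,

$$
\eta_t(\bar\xi_j\pm K\zeta_j)^2\le K^2\zeta_j^2\,\mathbf 1\{K|\zeta_j|>\kappa t\}+K^2\zeta_j^2\,\mathbf 1\{|\xi_j|>(1-\kappa)t\}. \tag{B2}
$$

The variable $\zeta_j$ has mean zero, and $\|\nabla\zeta_j\|^2\lesssim\sum_k\Sigma_{jk}^2\mathbf 1\{|\xi_k|>t\}\lesssim1$. By (B1) and Lemma 4(i), the first term in (B2) has expectation at most a constant times

$$
t^{-4}\,\mathbb E\zeta_j^6\lesssim t^{-4}\sum_k\Sigma_{jk}^2\,{\rm P}(|\xi_k|>t)\lesssim t^{-2}\sum_k\Sigma_{jk}^2\psi_k .
$$

For the second term, condition on $\xi_j$ and put $\pi_k={\rm P}(|\xi_k|>t\mid\xi_j)$. The conditional covariance has norm at most $C_0$, so (B1) gives $\operatorname{Var}(\zeta_j\mid\xi_j)\lesssim\sum_{k\ne j}\Sigma_{jk}^2\pi_k$.

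The conditional mean of $\xi_k$ is $\Sigma_{jk}\xi_j/d_j$. For a centered Gaussian variable $N'$, the odd function $x\mapsto\mathbb E\eta_t(N'+x)$ has derivative ${\rm P}(|N'+x|>t)$, which is nondecreasing in $|x|$. Hence $|\mathbb E(\eta_t(\xi_k)\mid\xi_j)|\lesssim|\Sigma_{jk}\xi_j|\pi_k$. Combining the mean and variance bounds gives

$$
\mathbb E(\zeta_j^2\mid\xi_j)\lesssim(1+\xi_j^2)\sum_{k\ne j}\Sigma_{jk}^2\pi_k .
$$

For $k\ne j$, let $A_{jk}=\{|\xi_j|>(1-\kappa)t,\ |\xi_k|>t\}$ and $d=\max(d_j,d_k)\le1$. On $A_{jk}$, one of the two variables $(\xi_j\pm\xi_k)/2$ exceeds $(1-\kappa)t$ in absolute value. Their variances sum to at most $d$, and each is at least $c_0/2$. Each is therefore at most $d(1-c_0/2)$. Hölder's inequality and the choice of $\kappa$ give

$$
\mathbb E[(1+\xi_j^2)\mathbf 1_{A_{jk}}]\lesssim{\rm P}(A_{jk})^{1-\kappa}\lesssim e^{-(1+\kappa)t^2/(2d)}\lesssim t^{-2}(\psi_j+\psi_k).
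$$

Thus both terms in (B2) have expectation $O\big(t^{-2}\sum_k\Sigma_{jk}^2(\psi_j+\psi_k)\big)$. Summing over $j$ gives $O(v(t)/t^2)$. ∎

**Lemma 7.** *Let Assumptions 2–4 hold, let $t_n=(u+o(1))\sqrt\Lambda$, and fix $u,a,\gamma\in(0,\infty)$. With $H$ as in (A10),*

$$
\begin{aligned}
\limsup\gamma_n\le\gamma\ &\Rightarrow\ \limsup\Lambda^{-1}\log(R_n(a)-1)\le H(u,a\gamma)-1,\\
\liminf\gamma_n\ge\gamma\ &\Rightarrow\ \liminf\Lambda^{-1}\log(R_n(a)-1)\ge H(u,a\gamma)-1 .
\end{aligned}
$$

*The first implication uses only the upper tail bound in Assumption 4.*

*Proof.* The function $P_n(\mu')=\mathbb E[b^2\mathbf 1\{|N+\mu'b|>t_n\}]$ is nondecreasing in $\mu'>0$. By Lemma 4(ii), for every $\kappa\in(0,1)$,

$$
\kappa^2a^2s\,P_n((1-\kappa)a\mu)\le\psi(0,t_n)(R_n(a)-1)\le a^2s\,P_n(a\mu).
$$

Here $s=e^{-\Lambda}$ and $\psi(0,t_n)=e^{-\Lambda(u^2/2+o(1))}$. By monotonicity of $P_n$ and continuity of $H$, it suffices to prove the following for each fixed $\gamma'>0$ and $\mu'=\gamma'B^{-1}\Lambda^{1/2-1/\alpha}$:

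$$
-\Lambda^{-1}\log P_n(\mu')\to\inf_{x\ge0}\Big\{\frac{(u-x)_+^2}2+(x/\gamma')^\alpha\Big\}=\frac{u^2}2-H(u,\gamma'). \tag{B3}
$$

The equality holds because both optimizations can be restricted to $x\le u$.

For $\alpha<\infty$ and fixed $x\ge0$, integrating the tail in Assumption 4 gives

$$
\mathbb E\big[b^2;\ \mu'|b|>x\sqrt\Lambda\,\big]=\exp\{-\Lambda((x/\gamma')^\alpha+o(1))\}.
$$

For $\alpha=\infty$, this expectation is a positive constant if $x<\gamma'$ and is zero if $x\ge\gamma'$.

On the event $\mu'|b|>x\sqrt\Lambda$, the conditional probability that $|N+\mu'b|>t_n$ is at least $\exp\{-\Lambda((u-x)_+^2/2+o(1))\}$. Optimizing over $x$ gives the required lower bound on $P_n$.

For the upper bound, take a partition $0=x_0<\dots<x_k=u$. On the event $x_i<\mu'|b|/\sqrt\Lambda\le x_{i+1}$, the same conditional probability is at most $\exp\{-\Lambda((u-x_{i+1})^2/2+o(1))\}$. This event therefore contributes at most

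$$
\exp\big\{-\Lambda\big((u-x_{i+1})^2/2+(x_i/\gamma')^\alpha+o(1)\big)\big\}.
$$

The event $\mu'|b|>u\sqrt\Lambda$ contributes at most $\exp\{-\Lambda((u/\gamma')^\alpha+o(1))\}$. Summing these finitely many terms and then letting the mesh tend to zero proves (B3). ∎
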